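# Random Cores Approximate Matrix Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An invertible square submatrix of a matrix $M$, called a *core*, determines a low-rank matrix that agrees with $M$ on the corresponding rows and columns. When $M$ is $\epsilon$-close in Hamming distance to rank $d$, David, Goldenberg and Krauthgamer find a core with error $O(\sqrt{d\epsilon})$ by exhaustive search. We ask how good a *uniformly random* core is.

Our main result is that, over every field, a random core of size $k\ge d$ has expected error at most $4(k+1)^2\epsilon/(k+1-d)$. This gives an $O(d^2)$-approximation for matrix rigidity ($\ell_0$ low-rank approximation) with no increase in rank, and an $O(d)$-approximation with rank $2d-1$, in time polynomial in the size of $M$. Previous polynomial-time algorithms needed rank $O(d\log n)$ and had a larger ratio. Over finite fields, assuming that low-noise LPN is hard, the entire trade-off between rank and error is optimal up to polylogarithmic factors.

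We also show that the *best* core has error at most $(4d+1)\epsilon$, which is tight up to a factor of two. For local reconstruction with $2d$ queries per entry, we obtain error $O(d^2\epsilon)$ with polynomial preprocessing and error $O(d\epsilon)$ with exponential preprocessing.

**Key words:** Matrix rigidity, low-rank matrix reconstruction, local reconstruction, matroid bases, learning parity with noise.

## 1 Introduction

Let $M\in\mathbb F^{n\times m}$ be obtained from a matrix of rank $d$ by overwriting a small, adversarially chosen set of entries. We wish to find a low-rank matrix close to $M$. Write $\Delta$ for the normalized Hamming distance, and let
$$\epsilon_d(M)=\min\{\Delta(M,L):\ \operatorname{rank}(L)\le d\}.$$
The number $nm\cdot\epsilon_d(M)$ is the *rigidity* of $M$ [Val77], and finding a near-optimal $L$ is known as $\ell_0$ low-rank approximation [BKW17].

David, Goldenberg and Krauthgamer [DGK16] approach this problem through cores. A *core of size $k$* is a pair $(R,C)$ of $k$ rows and $k$ columns such that $M_{R,C}$ is invertible. It determines the rank-$k$ matrix
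$$M^{R,C}=M_{[n],C}\,(M_{R,C})^{-1}\,M_{R,[m]},$$
and its *error* is $\Delta(M,M^{R,C})$. The empty pair is a core, and determines the zero matrix. They show that if $\epsilon_d(M)\le\epsilon$, then a small random submatrix is likely to contain a core of size at most $d$ and error $O(\sqrt{d\epsilon})$. They locate it by trying all candidates, in time exponential in $d$.

What happens if we skip the search, and take a uniformly random invertible submatrix? There is reason to expect a poor outcome. Noise tends to make submatrices invertible, so this distribution can favor corrupted entries, and a single corrupted entry inside a core can spoil almost all of $M^{R,C}$. We show that a random core is nevertheless good. Under a cryptographic assumption, its worst-case guarantee is essentially the best that any polynomial-time algorithm can offer, whether or not that algorithm uses cores.

### 1.1 Reconstruction from a Random Core

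Running times count field operations and bit operations. For $0\le d\le k$, let
$$\alpha(d,k)=\frac{(k+1)^2}{k+1-d}.$$

**Theorem 1.1 (Main Theorem).** *Let $\mathbb F$ be a field, $M\in\mathbb F^{n\times m}$, and $0\le d\le k$.*

1. *If $k\le\operatorname{rank}(M)$, then a uniformly random core of size $k$ has expected error at most $4\alpha(d,k)\,\epsilon_d(M)$.*
2. *A randomized algorithm, given $M$ and $k$, runs in time $\operatorname{poly}(n,m)$ and outputs a core of size at most $k$. With probability at least $0.99$, its error is at most $8\alpha(d,k)\,\epsilon_d(M)$.*

We prove this theorem in Section 3. The exponent of the running time does not depend on $d$ or $k$. The approximation ratio is $8(d+1)^2$ for output rank $k=d$, and $32d$ for $k=2d-1$. For $k=d$, part 1 is tight up to the constant $4$ (Appendix A).

**Related Work.** Bringmann, Kolev and Woodruff [BKW17] gave an $O(d^2)$-approximation in time $(nm)^{O(d)}$. In polynomial time they obtained ratio $O(d^2\log(n/d))$ with output rank $O(d\log(n/d))$. The framework of Song, Woodruff and Zhong [SWZ19] removes the dependence on $n$ from the ratio, but not from the rank. Approximation schemes are known for constant $d$, over fixed finite fields [BBB+19, FGL+20] and over the reals [CFG+24], with running times at least exponential in $d$. To our knowledge, Theorem 1.1 is the first polynomial-time $\operatorname{poly}(d)$-approximation with output rank $d$, or even $O(d)$.

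The closest analogue of part 1 concerns the Frobenius norm. Zamarashkin and Osinsky [ZO18] draw a $d\times d$ submatrix with probability proportional to its squared determinant, and lose a factor $(d+1)^2$ in squared error. This is a two-sided form of volume sampling [DRVW06], for which the denominator $k+1-d$ appears in [GS12]. Our distribution replaces the exponent $2$ by $0$.

### 1.2 Hardness of Reconstruction

Fix a finite field $\mathbb F$. An *$\eta$-noise* vector or matrix has independent entries, each a uniformly random nonzero element with probability $\eta$ and zero otherwise. We say that *LPN is hard at noise rate $\eta=\eta(d)$* if, for every polynomially bounded $n$, no $\operatorname{poly}(d)$-time algorithm distinguishes $(A,Ax+e)$ from $(A,y)$ with advantage $1/\operatorname{poly}(d)$. Here $A\in\mathbb F^{n\times d}$, $x$ and $y$ are uniform, and $e$ is $\eta$-noise.

**Theorem 1.2.** *Suppose LPN over $\mathbb F$ is hard at noise rate $\eta$. Let $k=k(d)$ be efficiently computable with $d\le k\le\operatorname{poly}(d)$, and put $t=k+1-d$ and $n=20(k+1)$. Then no randomized polynomial-time algorithm, given $M\in\mathbb F^{n\times n}$, distinguishes with success probability $2/3$ between*
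$$\epsilon_d(M)\le 10\min\{t\eta^2,\eta\}\qquad\text{and}\qquad\epsilon_k(M)>1/400 .$$

Hardness over $\mathbb F_2$ at rate $\eta=(\log^2 d)/d$ is an assumption used, for example, in [BLVW19]. At this rate, every polynomial-time algorithm with output rank $k$ has ratio
$$\Omega\big((d^2/t+d)/\log^4 d\big).$$
Theorem 1.1, applied with rank $\min\{k,2d-1\}$, achieves $O(d^2/t+d)$. For $k=d$, the weaker assumption of hardness at rate $d^{-1+\gamma}$ gives the lower bound $\Omega(d^{2-2\gamma})$.

Alekhnovich [Ale03] first derived hardness of estimating rigidity from noisy linear equations. The bound $\Omega(1/\eta)$ on the ratio follows his idea of adding independent noise to a low-rank matrix. The new part of Theorem 1.2 is the bound $\Omega(1/(t\eta^2))$. It separates rigidity from the nearest codeword problem in dimension $d$, which has an $O(d)$-approximation [BK02]. Our lower bound is conditional and concerns finite fields only. Over the reals, NP-hardness within a factor $\Omega(\log n)$ is proved in [CFG+24].

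### 1.3 Local Reconstruction

If time is not a concern, one can do better than a random core.

**Theorem 1.3.** *Every matrix $M$ over every field has a core of size at most $d$ and error at most $(4d+1)\,\epsilon_d(M)$.*

The factor cannot be reduced below $2d+1$ (Appendix A). We do not determine the exact constant.

Following [DGK16], a *local $\epsilon'$-reconstructor* receives $d\ge1$, $\epsilon$, and query access to a matrix with $\epsilon_d(M)\le\epsilon$. Its randomized preprocessing phase reads $q_{\rm prep}$ entries, takes time $t_{\rm prep}$, and stores a data structure. Its deterministic query phase then computes any requested entry of one fixed matrix $M'$ of rank at most $d$. We require $\Delta(M,M')\le\epsilon'$ with probability at least $2/3$.

**Theorem 1.4.** *Over every field there is a local $\epsilon'$-reconstructor in each of the following cases:*

1. *$640(d+1)^2\epsilon\le\epsilon'<1$, with $t_{\rm prep}=\operatorname{poly}(d/\epsilon')$;*
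2. *$80(4d+1)\epsilon\le\epsilon'<1$, with $t_{\rm prep}=(2/\epsilon')^{O(d)}$.*

*In both, $q_{\rm prep}=\tilde O((d/\epsilon')^2)$, the data structure has $O(d^2)$ words, and a query reads at most $2d$ entries and takes time $O(d^2)$.*

Part 2 removes the square root from the error bound of [DGK16], as they suggested might be possible. At their error level $\epsilon'=\Theta(\sqrt{d\epsilon})$, it reads $\tilde O(d/\epsilon)$ entries instead of $\tilde O(\sqrt{d/\epsilon^3})$. Under the assumption of Section 1.2, neither their error bound nor that of part 2 is attainable in time $\operatorname{poly}(d/\epsilon)$.

### 1.4 Technical Contribution

Let $N_k(M)$ be the number of cores of size $k$. As in volume sampling, double counting bounds the error of a random core in terms of $N_{k+1}(M)/N_k(M)$. In the Frobenius norm, the corresponding ratio is an explicit function of the singular values. No such formula is available here.

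Instead, we compare core counts along a round trip from $M$ to a nearest rank-$d$ matrix $L$ and back. Since $L$ has no cores of size above $d$, this bounds $N_{k+1}(M)$ by a combination of $N_0(M),\dots,N_d(M)$. Log-concavity of the core counts turns this into a bound on the ratio. For the algorithm, we use the standard identification of cores with bases of a matroid, and sample by a random walk.

For the lower bound we use the noise $EE'^{\mathsf T}$, where $E$ and $E'$ are $\eta$-noise matrices with $t$ columns. Its expected density is at most $t\eta^2$, yet two applications of LPN replace its factors by uniform matrices, one at a time. It remains to prove that a random matrix of rank $k+1$ is at constant distance from rank $k$.

### 1.5 Relation to Property Testing

Let $p_k$ be the probability that $k$ independent uniform rows and $k$ independent uniform columns of $M$ form an invertible matrix. Thus $p_{d+1}$ is the rejection probability of the oblivious test for rank at most $d$. Our counting determines it up to a factor depending only on $d$.

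**Corollary 1.5.** *For every matrix $M$ and every $d\ge0$,*
$$\prod_{k=0}^{d}\epsilon_k(M)\ \le\ p_{d+1}\ \le\ 4^{d+1}\big((d+1)!\big)^2\prod_{k=0}^{d}\epsilon_k(M).$$

In particular, $p_{d+1}\ge\epsilon_d(M)^{d+1}$. A bound with exponent $d$ is announced without proof in [DGK16, Section 1.5], but $d+1$ is necessary. The $n\times n$ identity matrix has $\epsilon_d=(n-d)/n^2$ and is rejected with probability $\Theta_d(n^{-d-1})$, whether we sample with or without replacement.

## 2 Preliminaries

We write $\|A\|_0$ for the number of nonzero entries of $A$. Note that $N_0(M)=1$, and that $N_k(M)>0$ exactly when $0\le k\le\operatorname{rank}(M)$. We set $N_k(M)=0$ for $k<0$.

**Fact 2.1.** *Let $(R,C)$ be a core. Then $M_{i,j}\ne M^{R,C}_{i,j}$ if and only if $i\notin R$, $j\notin C$, and $(R\cup\{i\},C\cup\{j\})$ is a core. In particular, a core of size $\operatorname{rank}(M)$ has error $0$.*

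*Proof.* The two matrices agree on the rows $R$ and the columns $C$. For any other entry, the Schur complement formula gives $\det M_{R\cup\{i\},C\cup\{j\}}=\pm\det M_{R,C}\cdot(M_{i,j}-M^{R,C}_{i,j})$. □

The map $(R,C)\mapsto([n]\setminus R)\sqcup C$ is a bijection from the cores of $M$ to the bases of the column matroid of $[\mathrm{Id}_n\mid M]$. We use two results that come from the log-concavity of basis generating polynomials [ALOV19, BH20].

**Theorem 2.2** (a weak form of [RU24, Theorem A])**.** *For every matrix $M$ over a field and every $k\ge1$, we have $N_k(M)^2\ge N_{k-1}(M)\,N_{k+1}(M)$.*

**Theorem 2.3** ([ALOV19, Theorem 1.1], for weighted matroids)**.** *Give positive weights to the elements of a matroid of rank $n$, and let $\mu$ assign to each basis a probability proportional to the product of its weights. Consider the walk that deletes a uniformly random element of the current basis, and then moves to a basis containing the remaining elements, chosen proportionally to $\mu$. Started at $B_0$, it is within total variation distance $\delta$ of $\mu$ after any $T\ge n\ln\frac1{\delta\mu(B_0)}$ steps.*

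## 3 Reconstruction from Random Cores

### 3.1 Counting Cores

Let $W_k$ be the sum of $\|M-M^{R,C}\|_0$ over all cores of size $k$. By Fact 2.1, $W_k$ counts the ways to choose a core of size $k+1$ together with one of its entries whose cofactor is nonzero. An invertible matrix has at least one such entry, so
$$N_{k+1}(M)\ \le\ W_k\ \le\ (k+1)^2N_{k+1}(M).\tag{1}$$
The key step is the following bound on $N_{k+1}(M)$.

**Lemma 3.1 (Main Lemma).** *Let $\operatorname{rank}(L)\le d\le k$ and $s=\|M-L\|_0$. Then*
$$N_{k+1}(M)\le\frac{4s}{k+1-d}\,N_k(M).$$

*Proof.* We use the following claim, which is proved below.

**Claim 3.2.** *If $\|A-B\|_0=s$, then $N_\ell(A)\le\sum_{a\ge0}\binom sa N_{\ell-a}(B)$ for every integer $\ell$.*

We may assume $N_{k+1}(M)>0$. Put $t=k+1-d$ and $\lambda=N_k(M)/N_{k+1}(M)$. By Theorem 2.2, the ratios $N_{j-1}(M)/N_j(M)$ are nondecreasing for $1\le j\le k+1$. They are therefore all at most $\lambda$, and
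$$N_{k+1-j}(M)\le\lambda^jN_{k+1}(M)\qquad\text{for all }j\ge0.\tag{2}$$

Apply the claim to $(M,L)$. The terms with $a<t$ vanish, because $L$ has no core of size greater than $d$. Then apply the claim to $(L,M)$, and use (2):
$$
\begin{aligned}
N_{k+1}(M)&\le\sum_{a\ge t}\binom sa N_{k+1-a}(L)\\
&\le\sum_{a\ge t}\sum_{b\ge0}\binom sa\binom sb N_{k+1-a-b}(M)\\
&\le N_{k+1}(M)\cdot e^{s\lambda}\sum_{a\ge t}\frac{(s\lambda)^a}{a!}.
\end{aligned}
$$
If $s\lambda\le t/4$, then the factor multiplying $N_{k+1}(M)$ is at most
$$e^{t/4}\,4^{-t}\sum_{a\ge t}\frac{t^a}{a!}\le\big(e^{5/4}/4\big)^t<1,$$
a contradiction. Hence $s\lambda>t/4$, as required. □

*Proof of Claim 3.2.* First suppose that $A$ and $B$ differ only at $(i,j)$. If $(R,C)$ is a core of $A$ but not of $B$, then $i\in R$, $j\in C$, and
$$0\ne\det A_{R,C}-\det B_{R,C}=\pm(A_{i,j}-B_{i,j})\det B_{R\setminus\{i\},C\setminus\{j\}}.$$
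So deleting $i$ and $j$ maps these pairs injectively to cores of $B$, and $N_\ell(A)\le N_\ell(B)+N_{\ell-1}(B)$. The general case follows by changing one entry at a time and using Pascal's rule. □

*Proof of Corollary 1.5.* If $\operatorname{rank}(M)\le d$, all three expressions vanish. Otherwise fix $k\le d$. Since $p_k=(k!)^2N_k(M)/(nm)^k$, inequality (1) and Lemma 3.1, with $k$ in place of $d$, give
$$\epsilon_k(M)\le\frac{W_k}{nm\,N_k(M)}\le\frac{(k+1)^2N_{k+1}(M)}{nm\,N_k(M)}=\frac{p_{k+1}}{p_k}\le4(k+1)^2\epsilon_k(M).$$
Multiply over $k=0,\dots,d$. □

### 3.2 Proof of the Main Theorem

Abbreviate $N_j=N_j(M)$. By (1) and Lemma 3.1 with $s=nm\,\epsilon_d(M)$, the expected error of a random core of size $k$ is
$$\frac{W_k}{nm\,N_k}\le\frac{(k+1)^2}{nm}\cdot\frac{4s}{k+1-d}=4\alpha(d,k)\,\epsilon_d(M).$$
This proves part 1.

For part 2, let $\mu_\lambda$ be the distribution on cores of all sizes with $\mu_\lambda(R,C)\propto\lambda^{|C|}$. It is the distribution of Theorem 2.3 for $[\mathrm{Id}_n\mid M]$, with weight $1$ on the first $n$ columns and weight $\lambda$ on the others. Conditioned on the size of the core, it is uniform.

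---

**Algorithm 1** Finding a core

**Input:** $M\in\mathbb F^{n\times m}$ and $k\ge 0$. **Output:** a core of size at most $k$.

1. If $\operatorname{rank}(M)\le k$, return a core of size $\operatorname{rank}(M)$.
2. Let $T=\lceil n\ln(12(n+1)\,2^{n+m}(nm)^n)\rceil$.
3. For each $\lambda\le nm$ of the form $(1+1/n)^j/(nm)$ with $j=0,1,\dots$, make $60(n+1)$ independent runs of the walk for $\mu_\lambda$. Each run starts at the empty core and takes $T$ steps.
4. Among the empty core and the endpoints of size $k$, return one of least error.

---

There are $O(n\log(2nm))$ values of $\lambda$, and each step of the walk requires at most $n+m$ rank computations. The algorithm therefore runs in polynomial time. If it stops in Step 1, the error is $0$. Otherwise, call a core *good* if it has size $k$ and its error is at most twice the average for that size. By Markov's inequality, at least half of the cores of size $k$ are good.

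**Lemma 3.3.** *If $\operatorname{rank}(M)>k$, then for some $\lambda$ used in Step 3, a sample from $\mu_\lambda$ is good with probability at least $\frac1{6(n+1)}$.*

*Proof.* Let $\lambda_*=N_k/N_{k+1}$. Every core of size $k$ errs on at least one entry, so $N_k\le W_k\le nm\,N_k$. Together with (1), this gives $1/(nm)\le\lambda_*\le(k+1)^2\le nm$. Hence Step 3 uses some $\lambda$ with $\lambda_*/(1+1/n)\le\lambda\le\lambda_*$.

The sequence $\lambda_*^jN_j$, for $0\le j\le\operatorname{rank}(M)$, is positive and log-concave. Its terms at $k$ and $k+1$ are equal, so they are its largest terms. Since $k\le n$,
$$\Pr_{\mu_\lambda}\big[|C|=k\big]=\frac{\lambda^kN_k}{\sum_j\lambda^jN_j}\ge\frac1e\cdot\frac{\lambda_*^kN_k}{\sum_j\lambda_*^jN_j}\ge\frac1{e(n+1)}.$$
The lemma follows because $2e<6$. □

There are at most $2^{n+m}$ cores, each of weight at most $(nm)^n$, and the empty core has weight $1$. By Theorem 2.3, the endpoint of each run is within total variation distance $\frac1{12(n+1)}$ of $\mu_\lambda$. For the $\lambda$ of Lemma 3.3, each run thus ends at a good core with probability at least $\frac1{12(n+1)}$. The probability that all these runs fail is at most $e^{-5}<0.01$. By part 1, a good core has error at most $8\alpha(d,k)\epsilon_d(M)$. This proves Theorem 1.1. □

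## 4 Hardness of Reconstruction

In this section $q=|\mathbb F|$, $r=k+1$ and $n=20r$. Call a vector in $\mathbb F^N$ *sparse* if it has at most $N/20$ nonzero entries. With $H$ the binary entropy function, the number of sparse vectors is at most
$$2^{H(1/20)N}q^{N/20}\le q^{0.34N}.\tag{3}$$

### 4.1 Rigidity of Random Low-Rank Matrices

**Lemma 4.1.** *If $U,V\in\mathbb F^{n\times r}$ are uniform, then $\epsilon_{r-1}(UV^{\mathsf T})>1/400$ with probability $1-O(2^{-0.12n})$.*

*Proof.* Write $U_I$ for the restriction of $U$ to the rows $I$. Call $U$ *spread* if
$$\operatorname{rank}[U_I\mid X]\ge r+\ell/2$$
whenever $|I|\ge0.95n$, $0\le\ell\le2r$, and $X\in\mathbb F^{I\times\ell}$ has linearly independent columns, each with at most $n/20$ nonzero entries. This is a variant of the inner-dimension condition of Paturi and Pudlák [PP06].

Suppose the condition fails for $I$ and $X$. Then the kernel of $[U_I\mid X]$ has dimension at least $p=\lfloor\ell/2\rfloor+1$. Taking $p$ independent kernel vectors gives $P\in\mathbb F^{r\times p}$ and $Q\in\mathbb F^{\ell\times p}$ with $U_IP=XQ$. The columns of $P$ are independent, because those of $X$ are.

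For fixed $I,X,P,Q$, the matrix $U_IP$ is uniform, so the equation holds with probability at most $q^{-0.95np}$. By (3), there are at most $q^{0.34n(\ell+1)}\le q^{0.68np}$ choices of $(I,X)$. There are at most $q^{3rp}=q^{0.15np}$ choices of $(P,Q)$. Each $p$ arises from at most two values of $\ell$. Hence $U$ fails to be spread with probability at most $2\sum_{p\ge1}q^{-0.12np}=O(2^{-0.12n})$.

Now assume that $U$ and $V$ are both spread, and let $L=UV^{\mathsf T}-S$ with $\|S\|_0\le n^2/400$. Let $I$ and $J$ be the rows and columns of $S$ that have at most $n/20$ nonzero entries. Then $|I|,|J|\ge0.95n$.

Suppose $\operatorname{rank}(L)<r$, so that $\ell=\operatorname{rank}(S_{I,J})\le2r$. By Fact 2.1, $S_{I,J}=XGY^{\mathsf T}$, where $G$ is invertible, $X$ consists of $\ell$ independent columns of $S_{I,J}$, and $Y^{\mathsf T}$ consists of $\ell$ independent rows. Thus
$$L_{I,J}=[U_I\mid X]\begin{pmatrix}\mathrm{Id}_r&0\\0&-G\end{pmatrix}[V_J\mid Y]^{\mathsf T}.$$
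Sylvester's rank inequality gives $\operatorname{rank}(L_{I,J})\ge2(r+\ell/2)-(r+\ell)=r$, a contradiction. □

### 4.2 Proof of Theorem 1.2

We use the usual matrix form of the assumption. Let $A\in\mathbb F^{n\times d}$, $X$ and $Y$ be uniform, and let $E$ be $\eta$-noise, where $X,Y,E$ have $\operatorname{poly}(d)$ columns. Then
$$(A,\,AX+E)\ \text{ is computationally indistinguishable from }\ (A,\,Y).\tag{4}$$
Indeed, given $A$, the columns are independent and can be sampled efficiently in either case, so a hybrid argument replaces them one at a time.

Let $A,B\in\mathbb F^{n\times d}$ and $Y,Y'\in\mathbb F^{n\times t}$ be uniform, and let $E,E'\in\mathbb F^{n\times t}$ be $\eta$-noise, all independent. Define
$$M_0=AB^{\mathsf T}+EE'^{\mathsf T},\qquad M_1=AB^{\mathsf T}+YE'^{\mathsf T},\qquad M_2=AB^{\mathsf T}+YY'^{\mathsf T}.$$

**Claim 4.2.** *$M_0$ and $M_2$ are computationally indistinguishable.*

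*Proof.* Given a challenge $(A,Z)$ for (4), sample $B$ and $E'$ and output $AB^{\mathsf T}+ZE'^{\mathsf T}$. If $Z$ is uniform, the output is distributed as $M_1$. If $Z=AX+E$, it equals
$$A(B+E'X^{\mathsf T})^{\mathsf T}+EE'^{\mathsf T}.$$
This is distributed as $M_0$, because $B+E'X^{\mathsf T}$ is uniform and independent of $(A,E,E')$.

Similarly, given a challenge $(B,Z)$, sample $A$ and $Y$ and output $AB^{\mathsf T}+YZ^{\mathsf T}$. If $Z$ is uniform, the output is distributed as $M_2$. If $Z=BX+E'$, it equals $(A+YX^{\mathsf T})B^{\mathsf T}+YE'^{\mathsf T}$, which is distributed as $M_1$. □

Suppose that a polynomial-time algorithm accepts the first case of Theorem 1.2 and rejects the second, each with probability at least $2/3$.

First let $t\eta^2\le\eta$. Each entry of $EE'^{\mathsf T}$ is nonzero with probability at most $t\eta^2$. By Markov's inequality, $\epsilon_d(M_0)\le10t\eta^2$ with probability at least $0.9$, so the algorithm accepts $M_0$ with probability at least $0.6$. On the other hand, $M_2=[A\mid Y][B\mid Y']^{\mathsf T}$, and both factors are uniform with $d+t=r$ columns. By Lemma 4.1, the algorithm accepts $M_2$ with probability at most $1/3+o(1)$. This contradicts Claim 4.2.

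Now let $t\eta^2>\eta$, and use (4) with $n$ columns. The matrix $AX+E$ is $10\eta$-close to rank $d$ with probability at least $0.9$. There are at most $q^{2nk}\le q^{0.1n^2}$ matrices of rank at most $k$. By (3), a uniform $Y$ therefore satisfies $\epsilon_k(Y)\le1/400$ with probability at most $q^{-0.56n^2}$. The same gap in acceptance probabilities contradicts (4). □

## 5 Local Reconstruction

### 5.1 Proof of Theorem 1.3

It is known that some $d$ columns of $M$ span a $(d+1)$-approximation [BKW17, Lemma 2]. Applying such a bound to rows and then to columns loses a factor of order $d^2$. We avoid this loss by making the errors introduced in the first step lie in nested sets of rows.

Assume $d\ge1$, as the case $d=0$ is trivial. Write $M=L+S$, where $\operatorname{rank}(L)\le d$ and $\|S\|_0=s=nm\,\epsilon_d(M)$. Let $a_i$ and $b_j$ be the numbers of nonzero entries in row $i$ and column $j$ of $S$.

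**Choosing rows.** Order the rows so that $a_1\le\dots\le a_n$. Let $R_0$ index the rows of $L$ that are not spanned by earlier rows of $L$. Then $|R_0|\le d$, and $L=UL_{R_0,[m]}$ for a matrix $U$ with $U_{i,r}=0$ whenever $i<r$. Put
$$D=M-UM_{R_0,[m]}=S-US_{R_0,[m]}.$$
Let $f_j=\max\{n-r+1:\ r\in R_0,\ S_{r,j}\ne0\}$, with $f_j=0$ if there is no such $r$. Column $j$ of $D$ is supported on the last $f_j$ rows and at most $b_j$ other rows. Each of the rows $r,\dots,n$ of $S$ has at least $a_r$ nonzero entries, so
$$\sum_jf_j\le\sum_{r\in R_0}a_r(n-r+1)\le ds.$$

**Choosing columns.** Let $w_j=\max\{f_j,\,d\,b_j\}$, so that $\sum_jw_j\le2ds$. Order the columns by nondecreasing $w_j$. Let $C$ index the columns of $M_{R_0,[m]}$ that are not spanned by its earlier columns. Then $|C|\le d$, and $M_{R_0,[m]}=M_{R_0,C}V$ for a matrix $V$ with $V_{c,j}=0$ whenever $w_c>w_j$.

Choose $R\subseteq R_0$ such that $(R,C)$ is a core. Restricting the last identity to $R$ gives $V=(M_{R,C})^{-1}M_{R,[m]}$. Consequently $D_{[n],C}V=M^{R,C}-UM_{R_0,[m]}$, and
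$$M-M^{R,C}=D-D_{[n],C}V.$$

**Bounding the error.** Column $j$ of this difference is a linear combination of column $j$ of $D$ and at most $d$ columns $c$ of $D$ with $w_c\le w_j$. Each such $c$ has $f_c\le w_j$ and $b_c\le w_j/d$. The combination is therefore supported on the last $\min\{w_j,n\}$ rows and at most $b_j+w_j$ other rows. Summing over $j$,
$$\|M-M^{R,C}\|_0\le\sum_j(2w_j+b_j)\le(4d+1)s.\qquad\square$$

### 5.2 Proof of Theorem 1.4

Let $\delta=\epsilon'/8$ and $h=\lceil c\,(d/\delta)\ln(1/\delta)\rceil$, for a sufficiently large absolute constant $c$.

---

**Algorithm 2** Preprocessing

1. Draw independent uniform rows $i_1,\dots,i_h$ and columns $j_1,\dots,j_h$. Read the $h\times h$ matrix $\hat M$ given by $\hat M_{a,b}=M_{i_a,j_b}$.
2. Find a core $(P,Q)$ of $\hat M$ of size at most $d$. In case 1, use Algorithm 1 with $k=d$. In case 2, find one of least error by enumeration.
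3. Store $R=\{i_a:a\in P\}$, $C=\{j_b:b\in Q\}$ and $(M_{R,C})^{-1}$.

---

An invertible matrix has no repeated row or column, so $(R,C)$ is a core of $M$. We call it the *lift* of $(P,Q)$. The query phase is that of [DGK16]: on input $(i,j)$ it returns $M_{i,C}(M_{R,C})^{-1}M_{R,j}$.

**Lemma 5.1 (Completeness).** *With probability at least $0.89$, the core $(P,Q)$ has error at most $\delta$ in $\hat M$.*

*Proof.* Restrict a nearest matrix of rank at most $d$ to the sampled indices. This shows that $\mathbb E[\epsilon_d(\hat M)]\le\epsilon$, so $\epsilon_d(\hat M)\le10\epsilon$ with probability at least $0.9$. Now apply Theorem 1.1 in case 1, and Theorem 1.3 in case 2. □

**Lemma 5.2 (Soundness).** *With probability at least $0.99$, every core of $\hat M$ of size at most $d$ and error at most $\delta$ lifts to a core of error at most $8\delta$.*

*Proof.* Fix $P,Q\subseteq[h]$ of equal size at most $d$, and condition on the indices sampled in these positions. Suppose they form a core of $M$ of size $|P|$ and error $p>8\delta$. Put $u=h-|P|\ge h/2$.

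We use Hoeffding's averaging argument [Hoe63]. Split the $u\times u$ array $([h]\setminus P)\times([h]\setminus Q)$ into $u$ cyclic diagonals. The entries on one diagonal are sampled independently, so the number of errors on it is binomial with parameters $u$ and $p$. Let $Z$ be the average of these $u$ counts. By convexity,
$$\mathbb E[2^{-Z}]\le(1-p/2)^u\le e^{-up/2}.$$
If $(P,Q)$ has error at most $\delta$ in $\hat M$, then $Z\le\delta h^2/u\le up/2$. By Markov's inequality, this happens with probability at most
$$(2/e)^{up/2}\le e^{-up/8}\le e^{-\delta h/2}.$$
There are at most $(eh/d)^{2d}$ pairs $(P,Q)$, and the lemma follows from a union bound when $c$ is large enough. □

By the two lemmas, the output has error at most $8\delta=\epsilon'$ with probability at least $0.88$. Its rank is always at most $d$. Preprocessing reads $h^2$ entries. It takes time $\operatorname{poly}(h)$ in case 1, and $(eh/d)^{2d}\operatorname{poly}(h)=(2/\epsilon')^{O(d)}$ in case 2. The bounds on storage and on the query phase are immediate. This proves Theorem 1.4. □

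## A Tight Examples

Let $\mathbb F$ be infinite, fix $d\ge1$, and let $n\to\infty$. For $1\le g\le n$, consider
$$M=UV^{\mathsf T}+\operatorname{diag}(z_1,\dots,z_g,0,\dots,0),\qquad U,V\in\mathbb F^{n\times d}.$$
Choose $U,V,z$ so that every minor that is a nonzero polynomial in these parameters takes a nonzero value. Then every pair $(R,C)$ of size at most $d$ is a core.

A pair of size $d+1$ is a core exactly when $R\cap C\cap[g]\ne\emptyset$. If this set is empty, the submatrix has rank at most $d$. If it contains $i$, then setting the other $z$'s to zero leaves $\pm z_i$ times a $d\times d$ minor of $UV^{\mathsf T}$.

**A random core.** Take $g=1$, so $\epsilon_d(M)=1/n^2$. Then $N_d=\binom nd^2$, $N_{d+1}=\binom{n-1}d^2$, and the upper bound in (1) is an equality. The expected error of a random core of size $d$ is therefore
$$(d+1)^2(1-d/n)^2\,\epsilon_d(M).$$

**The best core.** Take $g=n$, so $\epsilon_d(M)\le1/n$. By Fact 2.1, a core errs on at least $(n-d)^2$ entries if it has size less than $d$, or if it has size $d$ and $R\cap C\ne\emptyset$.

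Any other core of size $d$ errs, for each $u\notin R\cup C$, at $(u,u)$, at $(c,u)$ for all $c\in C$, and at $(u,r)$ for all $r\in R$. These are $(2d+1)(n-2d)$ entries. Hence every core of size at most $d$ has error at least $(2d+1-o(1))\,\epsilon_d(M)$.
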